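\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Disc}{\mathbb{D}}
\DeclareMathOperator{\dist}{dist}

\title{Finding and Counting Minimum Identifying Code Sets\\
for Generalised Soccer Ball Graphs in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Earth is divided into regions, a {\em minimum Identifying Code Set} (MICS) of the adjacency graph describes a cheapest deployment of satellites that can locate an event in any one region.
For the $32$ regions of a soccer ball, Latour, Sen, Basu, Zhou and Meel showed with a pseudo-Boolean solver that a MICS has ten nodes and that there are $26$ MICSes.
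We show that both quantities can be computed exactly, in deterministic polynomial time, for every {\em generalised soccer ball graph}, that is, every triangulation of the sphere with degrees five and six.
More generally, consider triangulations of the sphere with $n$ nodes and maximum degree at most a fixed $\Delta$, in which $k$ nodes have degree other than six.
For these we find a MICS, and count all MICSes, in time $n^{O(\min\{k,\sqrt{k\log n}\})}$.
For a sufficiently large fixed $\Delta$ the problem is NP-hard and, assuming the Exponential Time Hypothesis, it cannot be solved in time $2^{o(\sqrt{k})}n^{O(1)}$.
The constants in our exponents are large, and we do not claim a practical algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that the surface of the Earth is partitioned into regions, and that a satellite watching one region also notices events in the adjacent ones.
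We want the set of satellites that raise an alarm to reveal where an event happened.
The deployments with this property are the {\em Identifying Code Sets} (ICSes)~\cite{KCL98} of the adjacency graph.
Two questions arise: how many satellites are needed, and in how many ways can that many be placed?

Latour, Sen, Basu, Zhou and Meel~\cite{LSB24} answered both questions for a soccer ball.
Their exact answers, ten and $26$, come from a certified solver run on that one graph, and they name regions of irregular shape as a direction for further study.
A finer model of the Earth keeps the twelve pentagons and uses more hexagons.
For such a model with $n$ regions, the best exact method that we know of is dynamic programming over planar separators, which takes time $2^{O(\sqrt n)}$.

In this work, we answer both questions in polynomial time for {\em all} partitions into pentagons and hexagons with three regions at each corner, whatever their size or symmetry.
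We also allow other shapes, provided that the number of sides of a region is bounded by a constant.
If $k$ regions are not hexagons, our algorithm takes time $n^{O(\min\{k,\sqrt{k\log n}\})}$.
This is polynomial for each fixed $k$, and never exceeds $2^{O(\sqrt k\,(\log n)^{3/2})}$.
When the bound on the number of sides is large enough, the Exponential Time Hypothesis (ETH) rules out time $2^{o(\sqrt k)}n^{O(1)}$.
Thus, up to logarithmic factors in the exponent, it is the number of non-hexagonal regions that governs the cost of the problem.

Our approach has three ingredients.
First, the infinite hexagonal tiling has a rigid optimal pattern of sensors.
This pattern need not close up on a sphere, but we show that a minimum ICS departs from it at only $O(s)$ places in a flat box of side $s$.
Second, it follows that some straight cut through the box meets only $O(1)$ of these places, and the sensors along such a cut can be described with $O(\log n)$ bits.
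Third, which cuts have this property depends on the unknown solution, so we sum over all of them, with signs chosen so that each minimum ICS is counted once.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} gives the definitions and states the results.
Sections~\ref{sec:local} and~\ref{sec:bands} describe the structure of a minimum ICS away from the non-hexagonal regions.
In Section~\ref{sec:cover} we cover the sphere with pieces to which that description applies.
Section~\ref{sec:upper} presents the algorithm, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

We begin with results on Identifying Codes, and then turn to the sources of our techniques.

\subsection{Identifying Codes}

Karpovsky, Chakrabarty and Levitin~\cite{KCL98} showed that the optimal density of an ICS in the infinite triangular grid is $1/4$.
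We use their optimal pattern, and our Lemma~\ref{lem:excess} is their counting argument with its error term kept.
Sampaio~\cite{Sam26} treats the other Archimedean grids.
Auger~\cite{Aug10} proved that the minimisation problem is NP-hard on planar graphs.
Exact results are known for certain strips~\cite{DHS17}, and finite-state methods handle grids of bounded height~\cite{BDMP19}.

Apart from~\cite{LSB24}, the closest work is that of Kawakami~\cite{Kaw26} on a related type of code on triangular tori.
It uses the rigidity of the optimal plane patterns, together with fully occupied seams, to find the order of magnitude of the loss when no such pattern fits the torus.
It does not compute that loss exactly.
We know of no earlier polynomial-time algorithm for the size or the number of minimum ICSes of generalised soccer balls.

\subsection{Nearly Regular Triangulations and Geometric Algorithms}

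Generalised soccer ball graphs are the planar duals of fullerenes.
We view them as flat surfaces with cone points, as Thurston~\cite{Thu98} does.
King and Pelsmajer~\cite{KP10} and Liu and Pelsmajer~\cite{LP11} bounded the domination number of nearly regular triangulations by cutting them open and copying a pattern from the grid.
Odd cycle transversals of fullerenes can be studied through $T$-joins between the pentagons~\cite{FKS12}, but we know of no such description for ICSes.
P\'alv\"olgyi~\cite{Pal17} studied the hardness of domination in general triangulations.

Lemma~\ref{lem:growth} is an exchange argument in the tradition of Peierls~\cite{Pei36}.
The idea of dynamic programming over cuts that a solution crosses only a few times comes from the approximation schemes of Arora~\cite{Aro98} and Mitchell~\cite{Mit99}.
They modify a solution to create such cuts.
In our setting every optimal solution already has them, which is why we obtain exact answers.
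The cover in Section~\ref{sec:cover} is a Whitney decomposition, which we order with the separator theorem of Lipton and Tarjan~\cite{LT79}.

\section{Problem Formulation}
\label{sec:problem}

In this section we define the problem and the graphs that we study, and we state our results.

\subsection{Identifying Code Sets}

Let $G=(V,E)$ be a graph.
We write $\dist$ for its graph distance and $N^+(v)$ for the closed neighbourhood of a node $v$.
Given $C\subseteq V$, the {\em signature} of $v$ is $I(v):=N^+(v)\cap C$.

\begin{definition}
The set $C$ is an {\em Identifying Code Set (ICS)} if all signatures are non-empty and pairwise distinct.
An ICS of least cardinality is a {\em MICS}.
\end{definition}

Non-empty signatures are also required in the colouring formulation and the pseudo-Boolean encoding of~\cite{LSB24}.
Following that encoding, we call the sets
\[
N^+(v)\quad(v\in V)
\qquad\text{and}\qquad
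N^+(u)\,\triangle\,N^+(v)\quad(1\le\dist(u,v)\le2)
\]
the {\em constraints}.
A set is an ICS if and only if it meets every constraint.
Two nodes of one constraint are at graph distance at most $4$.
An ICS exists unless some constraint is empty.
This is easily tested, so we assume throughout that an ICS exists.

\subsection{Maps and Generalised Soccer Ball Graphs}

\begin{definition}
A {\em map} is a simple graph with at least four nodes that triangulates the sphere.
A node is {\em regular} if it has degree six, and {\em irregular} otherwise.
A {\em generalised soccer ball graph} is a map in which every degree is five or six.
\end{definition}

By Euler's formula, every map has an irregular node, and a generalised soccer ball graph has exactly twelve.

\begin{theorem}
\label{thm:upper}
Fix $\Delta$.
Let $G$ be a map with $n$ nodes, maximum degree at most $\Delta$ and $k$ irregular nodes, and put
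$\kappa:=\min\{k,\sqrt{k\log n}\}$.
The cardinality of a MICS and the number of MICSes can be computed deterministically in time $n^{O(\kappa)}$.
Within the same time bound one can count the MICSes that contain one given set and avoid another, and output the MICS of any given rank in lexicographic order.
\end{theorem}

\begin{corollary}
For generalised soccer ball graphs, a MICS can be found, and all MICSes can be counted, in polynomial time.
\end{corollary}

\begin{theorem}
\label{thm:lower}
There is a constant $\Delta$ such that computing the cardinality of a MICS is NP-hard for maps of maximum degree at most $\Delta$.
Assuming ETH, it cannot be done for these maps in time $2^{o(\sqrt k)}n^{O(1)}$.
\end{theorem}

Until the end of Section~\ref{sec:upper}, $G$ is as in Theorem~\ref{thm:upper}, and implicit constants depend only on $\Delta$.

\subsection{The Surface of a Map}

Make each face of $G$ a unit equilateral triangle.
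This gives a surface $S$ that is flat except at the irregular nodes.
Let $d$ be its shortest-path metric.
A chord of an equilateral triangle can be replaced by a boundary path at most twice as long, so
$d(u,v)\le\dist(u,v)\le2d(u,v)$
for all nodes $u,v$.
Let $\delta(v)$ be the $d$-distance from $v$ to the nearest irregular node.
Then $\delta(v)\le n$ and $|\delta(u)-\delta(v)|\le d(u,v)$.

Let $\Lambda\subset\mathbb{R}^2$ be the unit triangular lattice.
For a regular node $x$, identify the six triangles at $x$ with those at $0\in\Lambda$, and let $\Disc_x$ be the open disc of radius $\delta(x)$ about $0$.
The {\em exponential map} $\exp_x\colon\Disc_x\to S$ sends $z$ to the end of the straight path from $x$ with the direction and length of $z$.
These paths avoid the irregular nodes.
Hence $\exp_x$ is a local isometry that takes the lattice triangulation to $G$, and it does not increase distances.
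If $d(x,v)<\delta(x)$, then $d(x,v)$ is the least norm of a preimage of $v$.
Note that $\exp_x$ need not be injective, since $x$ may lie on a long thin tube.

\section{Local Structure of an ICS}
\label{sec:local}

Here we express the size of an ICS through local terms, and show that an ICS is rigid where these terms vanish.
Given an ICS $C$, define the {\em excess} of a node $v$ by
\[
e_C(v):=\max\{|I(v)|-2,\,0\}+
\begin{cases}
1&\text{if $v\in C$ and no node has signature $\{v\}$,}\\
0&\text{otherwise.}
\end{cases}
\]
It depends only on the part of $C$ within graph distance $2$ of $v$.

\begin{lemma}
\label{lem:excess}
Every ICS $C$ satisfies $\sum_{c\in C}(\deg c+2)=2n+\sum_{v\in V}e_C(v)$.
\end{lemma}

\begin{proof}
Let $a$ be the number of nodes whose signature has size one.
Double counting gives
\[
\sum_{c\in C}(\deg c+1)=\sum_{v}|I(v)|=2n-a+\sum_v\max\{|I(v)|-2,0\}.
\]
Signatures are distinct, so exactly $|C|-a$ nodes $c\in C$ are such that $\{c\}$ is not a signature.
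Adding $|C|$ to both sides proves the lemma.
\end{proof}

In the infinite grid, the sublattice $2\Lambda$ is an ICS with excess zero everywhere.
Indeed, a point $z\in2\Lambda$ has signature $\{z\}$, and every other lattice point has a signature of size two, of which it is the midpoint.

\begin{definition}
A node $v$ is {\em perfect} for $C$ if it is regular and $I(v)$ is either $\{v\}$ or one of the three pairs of opposite neighbours of $v$.
These four sets are the possible {\em states} of $v$.
A node that is not perfect is a {\em flaw}.
\end{definition}

\begin{lemma}
\label{lem:rigid}
Let $C$ be an ICS.
\begin{enumerate}
\item[(a)] If $v$ is regular and all nodes within graph distance $2$ of $v$ have excess zero, then $v$ is perfect.
\item[(b)] If $u$ and $v$ are adjacent and perfect, then the state of $u$ determines the state of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All signatures within distance $2$ of $v$ have size at most two.
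If some $c\in I(v)$ had a neighbour $c'\in C$, we would get $I(c)=\{c,c'\}=I(c')$.
Hence $I(c)=\{c\}$ for every $c\in I(v)$.
This settles the case $v\in C$.

If $v\notin C$, then $I(v)$ differs from each of these singletons, so it consists of two non-adjacent nodes $c,c'$.
If they were two steps apart in the cyclic order around $v$, the neighbour of $v$ between them would also have signature $\{c,c'\}$.
So they are opposite.

(b) Let $a$ and $b$ be the third corners of the two faces on $uv$.
The nodes $a,u,b$ are consecutive around $v$, so they contain one node from each opposite pair.
The state of $v$ is therefore determined by $C\cap\{a,u,b,v\}$, and these four nodes lie in $N^+(u)$.
\end{proof}

\section{Light Bands in a MICS}
\label{sec:bands}

We now show that, far from the irregular nodes, a MICS can be cut along lines on which it has a short description.
Throughout this section, fix a node $x$ with $\delta:=\delta(x)\ge400$.
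Put $r=r(x):=\lfloor\delta/400\rfloor$, and write $\exp$ and $\Disc$ for $\exp_x$ and $\Disc_x$.

\subsection{Charts}

The next lemma says that the surface around $x$ is a piece of a plane or of a cylinder.
We use the convention $\infty\Z=\{0\}$.

\begin{lemma}
\label{lem:chart}
There are $\ell\in[1,\infty]$ and Cartesian coordinates $(z_1,z_2)$ with origin $0$ such that two points $z,z'\in\Lambda$ of norm less than $\delta/4$ satisfy $\exp z=\exp z'$ if and only if $z'-z\in\ell\Z\times\{0\}$.
\end{lemma}

\begin{proof}
Two local isometries on a connected open set coincide if they agree near one point.
Call $\tau\in\Lambda$ a {\em period} if $0<|\tau|<\delta/2$ and $\exp(w+\tau)=\exp w$ for all $w$ near $0$.
This identity then holds whenever $w$ and $w+\tau$ lie in $\Disc$.

Let $z\ne z'$ be as in the statement, with $\exp z=\exp z'$.
As $S$ is orientable, there is an orientation-preserving isometry $\varphi$ of the plane with $\varphi(z)=z'$ and $\exp\circ\,\varphi=\exp$ near $z$.
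This identity extends to the convex set $\Disc\cap\varphi^{-1}(\Disc)$.
Since $\varphi$ takes the six triangles at $z$ to those at $z'$, it is a translation or a non-trivial rotation by a multiple of $60^\circ$.
The centre $o$ of such a rotation satisfies $|o-z|\le|z'-z|<\delta/2$.
Then $o\in\Disc$ and $\exp$ is not injective near $o$, which is impossible.
So $\varphi$ is a translation, and $z'-z$ is a period.
If there is no period, we take $\ell=\infty$.

Suppose that two periods are not parallel.
The parallelogram that they span, centred at $0$, lies in $\Disc$, so $\exp$ induces a local isometry from a flat torus to $S$.
Its image is open and closed, and hence is all of $S$.
This contradicts the existence of an irregular node.
So all periods are parallel.
By division with remainder, they are integer multiples of a shortest period $\tau$.
Take $\ell=|\tau|$, with the first axis along $\tau$.
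Finally, points of $\Disc$ that differ by a multiple of $\tau$ have the same image, because $\Disc$ is convex.
\end{proof}

To treat planes and cylinders alike, we fold them flat.
Define the $1$-Lipschitz map
\[
\Phi(z):=\Bigl(\min_{y\in\ell\Z}|z_1-y|,\;z_2\Bigr).
\]
For a node $v=\exp z$ with $|z|<\delta/4$, put $f(v):=\lfloor\Phi(z)/4\rfloor\in\Z^2$, rounding each coordinate down.
By Lemma~\ref{lem:chart}, this is well defined, and $|\Phi(z)|=d(x,v)$.
We call $f$ the {\em chart} at $x$.
Both $\delta(x)$ and the chart can be computed in polynomial time by unfolding triangles outwards from $x$.
All numbers that must be compared are, up to sign, square roots of rationals.

A {\em box} is a product of two intervals of integers, and its {\em length} is the number of integers in the longer one.
For $B\subseteq\Z^2$, let $V(B):=f^{-1}(B)$.
Let $B^+$ be the set of points of $\Z^2$ within distance $1$ of $B$ in the maximum norm $\|\cdot\|$.
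Put $W:=\{-2r,\dots,2r\}^2$.
Charts have the following properties.
\begin{enumerate}
\item[(C1)] If $d(x,v)\le4r$, then $\|f(v)\|\le r$. If $v\in V(W)$, then $d(x,v)\le\delta/20$.
\item[(C2)] If $v\in V(W^+)$ and $\dist(u,v)\le4$, then $f(u)$ is defined and $\|f(u)-f(v)\|\le1$.
\item[(C3)] If $R\subseteq W^+$ is a box of length $s$, then $V(R)=\exp(\Lambda\cap\Pi_1)\cup\exp(\Lambda\cap\Pi_2)$ for two rectangles $\Pi_1,\Pi_2$, possibly empty or degenerate.
They have sides at most $4s$ and lie within distance $23r$ of $0$, and $\exp$ is injective on each $\Lambda\cap\Pi_i$.
\end{enumerate}
Property (C1) follows from $|\Phi(z)|=d(x,v)$.
For (C3), take the points $z$ with $\lfloor\Phi(z)/4\rfloor\in R$ in each of the strips $0\le z_1\le\ell/2$ and $-\ell/2\le z_1\le0$.
On each strip, $\Phi$ is an isometry.
For (C2), lift a shortest path from $v$ to $u$, starting at a point given by (C3), and note that $23r+4<\delta/4$.

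\subsection{A MICS Has Few Flaws}

\begin{lemma}
\label{lem:growth}
There is a positive integer constant $c$ such that, for every MICS $C$ and every box $R\subseteq W^+$ of length $s$, the set $V(R)$ contains at most $cs$ flaws.
\end{lemma}

\begin{proof}
Let $\Pi$ be one of the rectangles in (C3).
It suffices to bound the number of flaws in $A:=\exp(\Lambda\cap\Pi)$.
Let $\Pi^\circ$ be the set of points of $\Pi$ at distance more than $4$ from its boundary, and let $A^\circ:=\exp(\Lambda\cap\Pi^\circ)$.
We replace $C$ on $A$ by the optimal lattice pattern, surrounded by a full margin:
\[
C':=(C\setminus A)\;\cup\;(A\setminus A^\circ)\;\cup\;\exp(2\Lambda\cap\Pi^\circ).
\]

We claim that $C'$ meets every constraint $D$.
This is clear if $D$ avoids $A$ or meets $A\setminus A^\circ$.
Otherwise $D$ contains $\exp z$ for some $z\in\Lambda\cap\Pi^\circ$.
The one or two closed neighbourhoods that define $D$ lift to lattice neighbourhoods within four steps of $z$.
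These lie in $\Lambda\cap\Pi$, on which $\exp$ is injective.
So $D$ is the image of a constraint of the infinite grid that lies in $\Pi$.
That constraint contains a point of $2\Lambda$, and the image of this point is in $C'$.
Hence $C'$ is an ICS.

Let $A'$ be the set of nodes within graph distance $2$ of $A$.
All of them are regular, and $e_C=e_{C'}$ outside $A'$.
By Lemma~\ref{lem:excess} and the minimality of $C$,
\[
\sum_{v\in A'}e_C(v)-\sum_{v\in A'}e_{C'}(v)=8(|C|-|C'|)\le0.
\]
If $z\in\Lambda\cap\Pi$ is at distance more than $6$ from the boundary of $\Pi$, then $e_{C'}(\exp z)=0$.
The other nodes of $A'$ are images of lattice points within distance $6$ of that boundary.
There are $O(s)$ of these, and each has excess at most $6$.
Thus only $O(s)$ nodes of $A'$ have positive excess for $C$.
By Lemma~\ref{lem:rigid}(a), every flaw in $A$ is within graph distance $2$ of one of them.
\end{proof}

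\subsection{Light Bands and Their Patterns}

A {\em bar} is a box with a single row or a single column.
A box of length $s$ is divided into $s$ bars perpendicular to its longer side, which we call its {\em crossbars}.
For a square box we take the columns.
The {\em ring} of radius $j$ is $\{p\in\Z^2:\|p\|=j\}$.
A {\em band} is a bar or a ring contained in $W$.
Put $K:=21c$, and call a band $B$ {\em light} for an ICS if $V(B^+)$ contains at most $K$ flaws.

\begin{lemma}
\label{lem:light}
For every MICS, some ring of radius $j$ with $r<j\le2r$ is light, and every non-empty box $R\subseteq W$ has a light crossbar.
\end{lemma}

\begin{proof}
The box $W^+$ has length $4r+3\le7r$, so $V(W^+)$ contains at most $7cr$ flaws.
Each lies in $V(B^+)$ for at most three of the $r$ rings $B$.
So one of these sets contains at most $21c$ flaws.
Similarly, if $R$ has length $s$, then $V(R^+)$ contains at most $c(s+2)\le3cs$ flaws, and $V(B^+)$ contains at most $9c$ for some crossbar $B$.
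\end{proof}

\begin{lemma}
\label{lem:lists}
For every band $B$, one can compute in polynomial time a list $\mathcal L(B)$ of $n^{O(1)}$ subsets of $V(B)$ that contains $C\cap V(B)$ for every ICS $C$ for which $B$ is light.
\end{lemma}

\begin{proof}
Two lattice points in a convex set are joined by a lattice path within distance $1$ of that set: use the corners of the triangles that meet the segment between them.
By (C3), if $B$ is a bar, then $V(B)$ therefore meets at most two components of the subgraph induced by $V(B^+)$.
A ring is a union of four bars, so for a ring there are at most eight such components.
Let $Y$ be their union.

Suppose that $B$ is light for $C$.
Deleting the flaws from $Y$ leaves at most $8+6K$ components.
By Lemma~\ref{lem:rigid}(b), the state of one fixed node in each component determines the states of all its nodes, and hence which of them lie in $C$.
So $C\cap Y$ is determined by the positions of at most $K$ flaws, their membership in $C$, and at most $8+6K$ states.
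We try all of these at most $(n+1)^K2^K4^{8+6K}$ choices.
For each, we propagate the states along a spanning forest and record the resulting subset of $V(B)$.
\end{proof}

\section{Covering the Map with Charts}
\label{sec:cover}

In this section we choose the charts that the algorithm uses, and the order in which it visits them.

Every node $x$ with $\delta(x)<400$ is a {\em near site}, and its {\em zone} is $Q(x):=\{x\}$.
Since degrees are bounded, there are $O(k)$ near sites.
We go through the other nodes in any order, and make $v$ a {\em far site} unless $d(v,x)\le4r(x)$ for an earlier far site $x$.
The zone of a far site $x$ is the set $Q(x):=V(W)$ in the chart at $x$.
Distinct far sites $x,y$ satisfy
\begin{equation}
\label{eq:separated}
d(x,y)>4\min\{r(x),r(y)\}\ge\min\{\delta(x),\delta(y)\}/200.
\end{equation}

Let $Q^+(x)$ be the set of nodes within graph distance $4$ of $Q(x)$.
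Two sites $x,y$ {\em interact} if $Q^+(x)\cap Q^+(y)\ne\emptyset$.
In that case (C1) gives $d(x,y)\le(\delta(x)+\delta(y))/20+8$.
Since $\delta(y)\le\delta(x)+d(x,y)$, interacting sites satisfy
\begin{equation}
\label{eq:interact}
d(x,y)\le\delta(x)/9+9.
\end{equation}

\begin{lemma}
\label{lem:sites}
The sites have the following properties.
\begin{enumerate}
\item[(a)] For each site $x$, there are $O(1)$ sites $y$ with $d(x,y)\le\delta(x)/2+20$.
\item[(b)] For each $\rho\ge400$, there are $O(k)$ sites $y$ with $\rho\le\delta(y)<2\rho$. Hence the number of sites is $M=O(k\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\delta(x)\le2000$, this follows from the bound on the degrees.
Otherwise each such $y$ has $\delta(y)\ge\delta(x)/3>400$, so it is a far site.
Choose a preimage in $\Disc_x$ for each of them.
By~\eqref{eq:separated}, these points are at least $\delta(x)/600$ apart, and a disc of radius $\delta(x)$ holds only $O(1)$ such points.

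(b) Let $\varepsilon:=1/1000$.
Join each such site $y$ to a nearest irregular node $p$ by a shortest path, which is straight.
Classify these paths by the node $p$, by their direction at $p$ up to an angle $\varepsilon$, and by their length up to $\varepsilon\rho$.
The total angle at $p$ is at most $\Delta\pi/3$, so there are $O(k)$ classes.

Let $y,y'$ be in one class, with $\delta(y')\le\delta(y)$.
In $\Disc_y$, the path of $y$ is a radius that ends at a boundary point $\tilde p$.
Consider a segment of length at most $\delta(y)$ that leaves $\tilde p$ at an angle at most $\varepsilon$ to this radius.
Apart from $\tilde p$, it lies in $\Disc_y$, and $\exp_y$ maps it to the straight path that leaves $p$ at the same angle to the path of $y$.
The path of $y'$ arises in this way.
Thus $y'=\exp_y z$ with $|z|\le\varepsilon\rho+2\varepsilon\rho<\rho/200$, and~\eqref{eq:separated} forces $y'=y$.
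The bound on $M$ follows because $\delta\le n$.
\end{proof}

Given an order $x_1,\dots,x_M$ of the sites, we call $x_l$ {\em active at stage $i$} if $l\le i$ and $x_l$ interacts with some $x_{l'}$ with $l'>i$.

\begin{lemma}
\label{lem:order}
In polynomial time one can order the sites so that $O(\kappa)$ of them are active at each stage.
\end{lemma}

\begin{proof}
We construct two orders and use the better one.

The first order is by increasing $\delta$.
If a far site $x_l$ is active at stage $i$, then~\eqref{eq:interact} gives
$\delta(x_l)\le\delta(x_i)\le\frac{10}{9}\delta(x_l)+9<2\delta(x_l)$.
By Lemma~\ref{lem:sites}(b), and since there are $O(k)$ near sites, only $O(k)$ sites are active.

For the second order, assign each node $v$ to a site nearest to it in graph distance, breaking ties by a fixed ranking of the sites.
We call this site the {\em owner} of $v$.
The nodes with a given owner induce a connected subgraph.
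Contracting these subgraphs gives a planar graph $H$ on the sites.

If $v$ is not a near site, then some far site $x$ has $d(v,x)\le\delta(x)/100$, and so $\dist(v,x)\le\delta(v)/49$.
Thus every node $v$ is within distance $\delta(v)/49$ of its owner.
It follows that the neighbours of a site $x$ in $H$ are within distance $\delta(x)/24+2$ of $x$.
By Lemma~\ref{lem:sites}(a), $H$ has bounded degree.
If $x$ and $y$ interact, then by~\eqref{eq:interact} they are joined by a path in $G$ of length at most $2\delta(x)/9+18$.
The owners of its nodes are within distance $\delta(x)/4+19$ of $x$, so there are $O(1)$ of them.
Hence interacting sites are at distance $O(1)$ in $H$.

The planar separator theorem~\cite{LT79} splits a planar graph on $M$ nodes, in polynomial time, into a separator of size $O(\sqrt M)$ and two parts of size at most $2M/3$ with no edge between them.
List the separator of $H$ first and then the two parts, each ordered recursively.
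In any initial segment, the sites that have an $H$-neighbour outside the segment lie in the separators along one branch of the recursion.
So there are $O(\sqrt M)$ of them.
Every active site is within $H$-distance $O(1)$ of one of these.
Therefore $O(\sqrt M)=O(\sqrt{k\log n})$ sites are active.
\end{proof}

\section{Upper Bound: Counting the MICSes}
\label{sec:upper}

We first give a general rule for cutting a subproblem into smaller ones, and then apply it to rings and bars to prove Theorem~\ref{thm:upper}.

\subsection{Cutting without Overcounting}

For $U\subseteq V$, let $\partial U$ be the set of nodes outside $U$ that lie in a common constraint with a node of $U$.

\begin{definition}
A {\em task} is a pair $(U,\beta)$ with $\beta\subseteq\partial U$.
A set $X\subseteq U$ {\em solves} it if $X\cup\beta$ meets every constraint that meets $U$.
A polynomial in $t$ is {\em faithful} for the task if it can be written as
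\[
\sum_{X\text{ solves }(U,\beta)}\omega(X)\,t^{|X|},
\]
with integers $\omega(X)$ such that $\omega(C\cap U)=1$ for every MICS $C$ of $G$ with $C\cap\partial U=\beta$.
\end{definition}

The constant $1$ is faithful when $U=\emptyset$.
For the task $(V,\emptyset)$, the lowest non-zero term of any faithful polynomial is $\mu t^\gamma$, where $\gamma$ is the cardinality of a MICS and $\mu$ is the number of MICSes.

A {\em cutting rule} for $U$ consists of a function $g\colon U\to\Z$ and, for each $j$, a set $L_j$ of subsets of the {\em slice} $U_j:=g^{-1}(j)$.
Only finitely many $L_j$ may be non-empty, and we require the following.
\begin{enumerate}
\item[(R1)] The values of $g$ on two nodes of a common constraint differ by at most $1$.
\item[(R2)] For every MICS $C$ there is a $j$ with $C\cap U_j\in L_j$.
\end{enumerate}
A {\em cut} is a pair $a=(j,\alpha)$ with $\alpha\in L_j$, and we write $|a|:=|\alpha|$.
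We add two end markers $(-\infty,\emptyset)$ and $(+\infty,\emptyset)$, whose slices are empty.

Now fix a task $(U,\beta)$.
Let $a=(i,\alpha)$ and $b=(j,\alpha')$ be cuts or end markers, not both end markers, with $i<j$.
Put $U_{i,j}:=\{v\in U:i<g(v)<j\}$.
By (R1), we have $\partial U_{i,j}\subseteq\partial U\cup U_i\cup U_j$.
The {\em subtask between $a$ and $b$} is
\[
\bigl(U_{i,j},\;(\beta\cup\alpha\cup\alpha')\cap\partial U_{i,j}\bigr).
\]
Let $\chi_{a,b}:=1$ if $\beta\cup\alpha\cup\alpha'$ meets every constraint $D$ with $\emptyset\ne D\cap U\subseteq U_i\cup U_j$, and let $\chi_{a,b}:=0$ otherwise.

\begin{lemma}
\label{lem:cut}
Suppose that $P_{a,b}$ is faithful for the subtask between $a$ and $b$, for all such pairs.
Then
\begin{equation}
\label{eq:cut}
P:=\sum_{h\ge1}(-1)^{h+1}\sum_{a_1,\dots,a_h}\;
\prod_{q=1}^{h}t^{|a_q|}\;
\prod_{q=0}^{h}\chi_{a_q,a_{q+1}}P_{a_q,a_{q+1}}
\end{equation}
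is faithful for $(U,\beta)$.
Here the inner sum runs over sequences of cuts with strictly increasing first entries, and $a_0$ and $a_{h+1}$ are the end markers.
The number of polynomial additions and multiplications needed to evaluate $P$ is polynomial in the number of cuts.
\end{lemma}

\begin{proof}
Fix $a_1,\dots,a_h$.
Their slices divide the rest of $U$ into $h+1$ parts.
By (R1), a constraint that meets $U$ either meets one of the parts, or meets $U$ only in one chosen slice or in two consecutive ones.
Let $X\subseteq U$ agree with the chosen cuts on their slices.
It follows that $X$ solves $(U,\beta)$ if and only if every factor $\chi$ equals $1$ and the restriction of $X$ to each part solves the corresponding subtask.

Expanding~\eqref{eq:cut} therefore gives $\sum_X\omega(X)t^{|X|}$, summed over the solutions $X$, with
\[
\omega(X)=\sum_{\emptyset\ne J\subseteq J(X)}(-1)^{|J|+1}\,\omega_J(X),
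\qquad
J(X):=\{j:X\cap U_j\in L_j\}.
\]
Here $\omega_J(X)$ is the product of the weights of the restrictions of $X$ to the parts cut out by $J$.
Let $X=C\cap U$, where $C$ is a MICS with $C\cap\partial U=\beta$.
Then each of these subtasks has its boundary values given by $C$, so every $\omega_J(X)$ equals $1$.
By (R2), $J(X)$ is non-empty, and so $\omega(X)=1-(1-1)^{|J(X)|}=1$.

Finally, consider the acyclic directed graph on the cuts and end markers, with weight $\chi_{a,b}P_{a,b}$ on the arc from $a$ to $b$ and weight $-t^{|a|}$ on each cut $a$.
There is no arc between the two markers.
Then $-P$ is the total weight of all paths from one marker to the other, which dynamic programming evaluates.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Order the sites as in Lemma~\ref{lem:order}.
For each site $x_l$ we define a function $g_l\colon V\to\Z$, a set of {\em admissible levels}, and a list of patterns for each admissible level.
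\begin{itemize}
\item If $x_l$ is near, then $g_l$ is $0$ at $x_l$ and $1$ elsewhere.
The only admissible level is $0$, and its patterns are $\emptyset$ and $\{x_l\}$.
\item If $x_l$ is far, with chart $f$ and $r=r(x_l)$, then $g_l$ is $\|f\|$ on $Q(x_l)$ and $2r+1$ elsewhere.
The admissible levels are $r+1,\dots,2r$.
The patterns of level $j$ are the members of $\mathcal L(B)$, where $B$ is the ring of radius $j$.
\end{itemize}
These data give a cutting rule for any $U\subseteq V$.
We restrict $g_l$ and the patterns to $U$, discard repeated patterns, and leave $L_j$ empty when $j$ is not admissible.
For a near site, (R1) and (R2) are immediate.
For a far site, (R1) follows from (C2), and (R2) follows from Lemmas~\ref{lem:light} and~\ref{lem:lists}.

\medskip\noindent{\em The recursion.}
We apply Lemma~\ref{lem:cut} recursively to tasks of two kinds, storing each result so that no task is solved twice.
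A task with $U=\emptyset$ returns $1$.

A {\em global} task is labelled by a stage, and $(V,\emptyset)$ has stage $0$.
We cut a global task of stage $l-1$ with the rule of $x_l$.
The subtasks that end at the marker $+\infty$ are global tasks of stage $l$.
The other subtasks have no nodes if $x_l$ is near.
If $x_l$ is far, they lie in $Q(x_l)$, and we make them {\em local} tasks, labelled by $x_l$ and the box $W$.

A local task $(U,\beta)$ with box $R$ always has $U\subseteq V(R)$.
We cut it along the crossbars $B$ of $R$.
That is, $g$ is the coordinate of $f$ that indexes the crossbars, and the lists are the restrictions of the lists $\mathcal L(B)$ to $U$.
Again, (C2) and Lemmas~\ref{lem:light} and~\ref{lem:lists} give (R1) and (R2).
Each subtask is local, and is labelled by the strictly smaller box between its two cuts or markers.
So the local recursion terminates.

A global task of stage $i$ arises from a choice of an admissible level $j_l$ and a pattern $\lambda_l$ for each $l\le i$.
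Its node set is
\[
U=\{v\in V:g_l(v)>j_l\text{ for all }l\le i\}.
\]
By the choice of the sites and (C1), every node $v$ has a site $x_l$ such that $v\in Q(x_l)$ and $g_l(v)$ is at most every admissible level.
Hence
\begin{equation}
\label{eq:rest}
U\subseteq\bigcup_{l>i}Q(x_l).
\end{equation}
In particular, $U=\emptyset$ at stage $M$.
So the recursion terminates, and it returns a faithful polynomial for $(V,\emptyset)$.

\medskip\noindent{\em The number of global tasks.}
Fix a stage $i$, and let $\Omega:=\bigcup_{l>i}Q^+(x_l)$.
By~\eqref{eq:rest}, we have $U\cup\partial U\subseteq\Omega$.
If $v\in\Omega$ and $g_l(v)\le j_l$ for some $l\le i$, then $v\in Q(x_l)$, so $x_l$ is active at stage $i$.
Thus $U$ is determined by the levels of the active sites.

Let $v\in\partial U$, and let $l$ be the first index with $g_l(v)\le j_l$.
This index belongs to an active site, and it too is determined by the levels of the active sites.
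The node $v$ shares a constraint with some $u\in U$, and $g_l(u)>j_l$.
Hence $g_l(v)=j_l$, and $v\in\beta$ if and only if $v\in\lambda_l$.
So the whole task is determined by the pairs $(j_l,\lambda_l)$ of the $O(\kappa)$ active sites.
Each pair has $n^{O(1)}$ possible values, so there are $n^{O(\kappa)}$ global tasks.

\medskip\noindent{\em The number of local tasks.}
A local task $(U,\beta)$ with box $R$ descends from a local subtask $(U',\beta')$ of a global task.
There are $n^{O(\kappa)}$ choices for $(U',\beta')$ and $R$, and $U=U'\cap V(R)$.
A node $v\in\partial U$ lies either in $\partial U'$, where $\beta$ agrees with $\beta'$, or in $U'\setminus V(R)$.
In the second case, (C2) shows that $f(v)$ lies in the frame $R^+\setminus R$.

If $f(v)$ is not a corner of the frame, then it lies in the bar of the last cut made on that side of $R$, and the pattern of that cut decides whether $v\in\beta$.
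By (C3), only $O(1)$ nodes are mapped to the four corners.
So $\beta$ is determined by $\beta'$, at most four bars with one listed pattern each, and $O(1)$ further bits.
There are therefore $n^{O(\kappa)}$ local tasks.

\medskip\noindent{\em Arithmetic.}
Each task has $n^{O(1)}$ cuts, and all polynomials have degree at most $n$.
We compute their coefficients modulo $2^{n+1}$.
Since $1\le\mu\le2^n$, the lowest non-zero term of the final polynomial still gives $\gamma$ and $\mu$.
The total time is $n^{O(\kappa)}$.

\medskip\noindent{\em Prescribed nodes.}
Suppose that some nodes are required to be in the code and others are forbidden.
In every use of~\eqref{eq:cut}, omit the cuts whose patterns violate these requirements on their slices.
By induction over the recursion, this removes all terms of the solutions $X$ that violate the requirements, and leaves the weights of the other solutions unchanged.
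The coefficient of $t^\gamma$ is then the number of MICSes that respect the requirements.
Fixing the nodes one at a time, $n$ such counts determine the MICS of any given lexicographic rank.
\end{proof}

\section{Lower Bound for Maps with Many Irregular Regions}
\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.
We use two published facts.
Vertex Cover on planar graphs with $N$ nodes is NP-hard~\cite{GJS76} and, assuming ETH, has no $2^{o(\sqrt N)}$-time algorithm~\cite[Chapter~14]{CFK15}.
Also, a planar graph of bounded degree can be extended in polynomial time, by adding edges, to a simple triangulation of bounded degree~\cite{KB97}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H$ be a plane graph with $N\ge4$ nodes.
A node of degree at least four can be replaced by a path on three nodes, where one end takes two consecutive edges of the old node and the other end takes the rest.
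This preserves planarity and raises the vertex cover number by exactly one.
After $O(N)$ such steps, we may assume that $H$ has maximum degree at most three.
Extend $H$ to a triangulation $T$ of bounded degree, and build $G$ in three steps.
\begin{enumerate}
\item In each face of $T$, place an octahedron on new nodes $z_1,\dots,z_6$, with indices modulo $6$, where $z_i$ is opposite to $z_{i+3}$ and $z_1z_3z_5$ is the outer triangle.
Assign one edge of the face to each of $z_1,z_3,z_5$, and join that node to both ends of its edge.
\item In each triangle $z_iz_{i+1}z_{i+2}$, insert a node $p_i$ joined to its three corners.
Then insert a node $q_i$ in the triangle $p_iz_{i+1}z_{i+2}$, joined to its three corners.
\item Replace each edge $ab$ of $H$ by a path $a\,u_{ab}\,v_{ab}\,b$.
Join both new nodes to the two octahedron nodes to which $ab$ was assigned.
\end{enumerate}
The result is a map of bounded degree with $O(N)$ nodes.

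Let $Z$ be the set of all octahedron nodes.
Since $N^+(p_i)\,\triangle\,N^+(q_i)=\{z_i\}$, every ICS contains $Z$.
Consider the signatures with respect to $Z$.
Those of $z_i$, $p_i$ and $q_i$ consist of five, three and two cyclically consecutive nodes of a single octahedron, and they are pairwise distinct.
The common signature of $u_{ab}$ and $v_{ab}$ meets exactly two octahedra, and it determines the edge $ab$.
The signature of a node of $T$ meets exactly the octahedra in the faces at that node.
There are at least three of these, and they determine the node.

So all signatures are non-empty, and the only pairs that $Z$ fails to distinguish are the pairs $u_{ab},v_{ab}$.
For these, $N^+(u_{ab})\,\triangle\,N^+(v_{ab})=\{a,b\}$.
Hence a set is an ICS of $G$ if and only if it contains $Z$ and a vertex cover of $H$.
The cardinality of a MICS is therefore $|Z|$ plus the vertex cover number of $H$, which proves NP-hardness.
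Since $k\le n=O(N)$, an algorithm with running time $2^{o(\sqrt k)}n^{O(1)}$ would solve planar Vertex Cover in time $2^{o(\sqrt N)}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We considered the two questions that Latour et al.~\cite{LSB24} answered for the soccer ball: the least number of satellites, and the number of optimal deployments.
Both can be answered exactly in polynomial time for every generalised soccer ball graph.
For maps of bounded degree with $k$ irregular nodes, they can be answered in time $n^{O(\min\{k,\sqrt{k\log n}\})}$.
If ETH holds and the degree bound is large enough, an exponential dependence on $\sqrt k$ cannot be avoided.

Several questions remain.
The exponent of our polynomial is governed by the constant in Lemma~\ref{lem:growth}, which we did not optimise, and a practical algorithm would need a much sharper bound on the flaws that a cut must meet.
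We do not know whether the problem is fixed-parameter tractable in $k$, or whether the bound on the degrees can be removed.
Finally, we do not know whether the pseudo-Boolean encoding of~\cite{LSB24} has cutting-planes proofs of optimality of polynomial size for all generalised soccer ball graphs.

\end{document}
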